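# A Short Proof of Strong Convergence for the Inertial Viscosity Splitting Method in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Pan and Wang on inertial viscosity splitting for the sum of an inverse strongly accretive mapping and an $m$-accretive operator in a uniformly convex and uniformly smooth Banach space. Their assumptions are kept: the sum has a zero, the inertial terms are summable, the viscosity parameters tend to zero and have divergent sum, the relaxation parameters stay away from one, and the step sizes eventually lie in a compact subinterval of the range set by the smoothness coefficient. We average the iterates with weights generated by the viscosity parameters and show that the center of this average is their limit. Neither Reich's theorem on the implicit path nor a subsequence lemma of Maingé type is used, and the existence of the sunny nonexpansive retraction is obtained as a consequence.

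**Keywords:** Banach spaces; accretive operators; forward-backward splitting; viscosity approximation; inertial method; weighted means

**MSC:** 47H06; 47H09; 47J25

## 1. Introduction

In what follows, $E$ is a real, uniformly convex and uniformly smooth Banach space with dual $E^*$. Its normalized duality mapping $j:E\to E^*$ is single-valued and is determined by
$$\langle u,j(u)\rangle=\|u\|^2=\|j(u)\|^2 .$$

Given $A:E\to E$ and $B:E\to 2^E$, we seek a point of
$$\Omega=\{q\in E: 0\in Aq+Bq\}.$$
Variational inequalities and convex minimization problems can be written in this form.

In 2012, López et al. [2] proved strong convergence of the Halpern-type splitting method
$$x_{n+1}=\beta_nu+(1-\beta_n)(I+r_nB)^{-1}(x_n-r_nAx_n),$$
with errors allowed, for accretive operators under suitable conditions on the space and the parameters. In 2016, Pholasa et al. [3] added a relaxation step. In 2019, Pan and Wang [1] included inertia and replaced $u$ by a contraction $f$:
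$$\begin{cases} w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=\delta_nw_n+(1-\delta_n)(I+r_nB)^{-1}(w_n-r_nAw_n),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n. \end{cases}\tag{1}$$
Their convergence theorem is Theorem 1 below. Their proof quotes eight lemmas, among them the convergence of the implicit path $z_t=tf(z_t)+(1-t)Tz_t$ for a nonexpansive mapping $T$ [4,5] and a subsequence lemma of He and Yang [6].

The shortest earlier route that we know goes through Aoyama and Toyoda [7, Theorems 3.1 and 4.6], whose results cover more general spaces and mappings. Their argument has four stages:

1. Reich's theorem [4] provides the limit of the implicit path.
2. A double limit compares this path with sequences of approximate fixed points.
3. The lemmas of Maingé [8] and Xu [9] give convergence of the Halpern iteration.
4. Suzuki's comparison argument [10] passes to the viscosity iteration.

To reach (1), one must also verify their hypotheses for the splitting operators and remove the inertial term. On the central role of Reich's theorem in such proofs, see [11].

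Motivated by these works, we replace the four stages by one averaging argument applied to $\{x_n\}$ itself. The device of minimizing a generalized limit of squared distances is due to Reich [4] and to Takahashi and Ueda [12], who applied it to the path. Shioji and Takahashi [13] applied Banach limits to Halpern iterates in order to compare them with the path. Our contribution is to use instead the mean whose weights arise from unrolling the recursion in Xu's lemma [9]. This mean controls the distance from the iterates to their center along an ultrafilter, and not merely on average, so the path is never needed.

## 2. Preliminaries

Two standard facts about $E$ will be used. By uniform convexity, $E$ is reflexive. By uniform smoothness,
$$\|u+th\|^2=\|u\|^2+2t\langle h,j(u)\rangle+o(t)\qquad(t\to0),\tag{2}$$
uniformly for $u,h$ in bounded sets.

The operator $B$ is *$m$-accretive* if $\langle u'-v',j(u-v)\rangle\ge0$ whenever $u'\in Bu$ and $v'\in Bv$, and $I+rB$ is onto for every $r>0$. Its resolvents $J_r^B=(I+rB)^{-1}$ are then single-valued and nonexpansive. For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse strongly accretive* if
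$$\langle Au-Av,j(u-v)\rangle\ge\alpha\|Au-Av\|^2\qquad(u,v\in E).$$
Such a mapping is $1/\alpha$-Lipschitz.

The step sizes in [1] are restricted by a *uniform smoothness coefficient* $k>0$ of $E$. In the usual sense, this is a constant such that $\|u+h\|^2\le\|u\|^2+2\langle h,j(u)\rangle+k\|h\|^2$ for all $u,h$. It exists when $E$ is 2-uniformly smooth, and $k=1$ in a Hilbert space. Substituting $u-v$ for $u$ and $-r(Au-Av)$ for $h$ gives
$$\|u-v-r(Au-Av)\|^2\le\|u-v\|^2-r(2\alpha-kr)\|Au-Av\|^2\qquad(0<r<2\alpha/k).\tag{3}$$
We use $k$ only through (3). No formula for $k$ is given in [1], but the property of $k$ assumed there, [1, Lemma 7], reduces to (3) when $B=0$. So nothing depends on how the coefficient is defined.

Put $T_r=J_r^B(I-rA)$. By definition,
$$v=T_rw\iff \frac{w-v}{r}-Aw\in Bv.\tag{4}$$
Hence $\operatorname{Fix}(T_r)=\Omega$. By (3), $T_r$ is nonexpansive for $0<r<2\alpha/k$.

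A retraction $Q$ of $E$ onto $\Omega$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in E$ and $t\ge0$.

We now define the mean. Let $\gamma_n\in(0,1)$ satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Write $\pi_{m,N}=\prod_{i=m}^{N-1}(1-\gamma_i)$, so that $\pi_{m,N}\to0$ as $N\to\infty$ for each $m$. For a bounded real sequence $\{t_n\}$, set
$$\mu(t_n)=\lim_{N\to\mathcal U}\ \sum_{n=1}^{N-1}\gamma_n\pi_{n+1,N}\,t_n .$$
The weights are positive, each tends to $0$ as $N\to\infty$, and their sum is $1-\pi_{1,N}\to1$. Therefore $\mu$ is linear and order preserving, ignores finitely many terms, and agrees with the limit on convergent sequences.

**Lemma 1.** *Let $\{s_n\},\{t_n\},\{\eta_n\}$ be bounded real sequences with $\eta_n\ge0$, and let $e_n\ge0$ be summable. If*
$$s_{n+1}\le s_n+\gamma_nt_n-\eta_n+e_n\qquad(n\ge1),$$
*then $\mu(\eta_n)=0$ and $\lim_{\mathcal U}s_n\le\mu(s_n)+\mu(t_n)$.*

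**Proof.** Fix $L\ge0$ and put $c_n=s_n+t_n-L\eta_n$. For large $n$ we have $L\gamma_n\le1$, and so $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nc_n+e_n$. Iterating from a large index $m$ gives
$$s_N\le\pi_{m,N}s_m+\sum_{n=m}^{N-1}\gamma_n\pi_{n+1,N}\,c_n+\sum_{n\ge m}e_n .$$
Let $N\to\mathcal U$ and then $m\to\infty$. We obtain
$$\lim_{\mathcal U}s_n\le\mu(s_n)+\mu(t_n)-L\mu(\eta_n).$$
Letting $L\to\infty$ proves the first assertion, and $L=0$ gives the second. $\square$

For bounded sequences $a=\{a_n\}$ and $b=\{b_n\}$ in $E$, define
$$\|a\|_\mu=\mu(\|a_n\|^2)^{1/2},\qquad [a,b]=\mu(\langle a_n,j(b_n)\rangle).$$
By Minkowski's inequality, $\|\cdot\|_\mu$ is a seminorm. We write $a\approx b$ if $\|a-b\|_\mu=0$. Points of $E$ are regarded as constant sequences, and mappings act on sequences term by term. Lipschitz mappings preserve $\approx$.

The next lemma is classical in substance; compare [14] for (b) and [4,12] for (c).

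**Lemma 2.** *Let $a,b$ be bounded sequences in $E$.*

*(a) The number $[a,b]$ is unchanged when $a$ and $b$ are replaced by $\approx$-equivalent sequences.*

*(b) If $\max\{\|a\|_\mu,\|b\|_\mu\}\le\|(a+b)/2\|_\mu$, then $a\approx b$.*

*(c) The function $u\mapsto\|a-u\|_\mu$ has a unique minimizer $p\in E$, called the center of $a$. It satisfies $[h,a-p]=0$ for all $h\in E$.*

**Proof.** (a) Applying $\mu$ to (2) gives
$$2[a,b]=\frac{d}{dt}\Big|_{t=0}\|b+ta\|_\mu^2,\tag{5}$$
and the right side depends only on the equivalence classes.

(b) Let $R$ bound all $\|a_n\|$ and $\|b_n\|$, let $\varepsilon>0$, and put
$$\Delta(u,v)=\tfrac12\|u\|^2+\tfrac12\|v\|^2-\big\|\tfrac{u+v}2\big\|^2\ \ge\ \tfrac14(\|u\|-\|v\|)^2 .$$
There is $\kappa>0$ such that $\Delta(u,v)\ge\kappa$ whenever $\|u\|,\|v\|\le R$ and $\|u-v\|\ge\varepsilon$. Otherwise, along some sequence of such pairs, $\|u\|$, $\|v\|$ and $\|(u+v)/2\|$ would have a common positive limit, contrary to uniform convexity. Thus
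$$\|a_n-b_n\|^2\le\varepsilon^2+4R^2\kappa^{-1}\Delta(a_n,b_n).$$
The hypothesis gives $\mu(\Delta(a_n,b_n))\le0$, so $\|a-b\|_\mu\le\varepsilon$.

(c) The function is convex, continuous and coercive on a reflexive space, so it has a minimizer. If $p$ and $p'$ are minimizers, then (b) applies to $a-p$ and $a-p'$ and gives $p=p'$. The last assertion follows from (5). $\square$

## 3. Main Results

**Theorem 1** (Pan and Wang [1]). *Let $E$ be uniformly convex and uniformly smooth, let $A:E\to E$ be $\alpha$-inverse strongly accretive, and let $B:E\to2^E$ be $m$-accretive, with $\Omega\ne\emptyset$. Let $k>0$ be a uniform smoothness coefficient of $E$, or any constant for which (3) holds. Let $f:E\to E$ be a contraction with coefficient $\rho\in[0,1)$. Let $\{x_n\}$ be generated by (1) from $x_0,x_1\in E$, where $\beta_n\in(0,1)$, $\alpha_n,\delta_n\in[0,1)$, $r_n>0$, and*

*(i) $\sum\alpha_n\|x_n-x_{n-1}\|<\infty$;*

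*(ii) $\beta_n\to0$ and $\sum\beta_n=\infty$;*

*(iii) $0<\liminf r_n\le\limsup r_n<2\alpha/k$;*

*(iv) $\limsup\delta_n<1$.*

*Then there is a unique sunny nonexpansive retraction $Q$ of $E$ onto $\Omega$, and $\{x_n\}$ converges strongly to the unique point $z$ with $z=Q(f(z))$.*

**Proof.** After discarding finitely many indices, we may assume that
$$r:=\inf r_n>0,\qquad c:=\inf r_n(2\alpha-kr_n)>0,\qquad \sup\delta_n<1 .$$
Put
$$v_n=T_{r_n}w_n,\qquad e_n=\|w_n-x_n\|,\qquad \gamma_n=(1-\rho)\beta_n .$$
By (i), $\sum e_n<\infty$. Fix a free ultrafilter $\mathcal U$, and let $\mu$ be the mean built from $\{\gamma_n\}$ and $\mathcal U$. The letters $x,w,v,y$ denote the corresponding sequences.

*Step 1: the averaged inequality.* Let $q\in\Omega$. Since $\|v_n-q\|\le\|w_n-q\|$, we have $\|y_n-q\|\le\|x_n-q\|+e_n$, and so
$$\|x_{n+1}-q\|\le(1-\gamma_n)\|x_n-q\|+\gamma_n\frac{\|f(q)-q\|}{1-\rho}+e_n .$$
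By induction, $\|x_n-q\|\le\max\{\|x_1-q\|,\|f(q)-q\|/(1-\rho)\}+\sum_{i<n}e_i$. Hence $x,w,v,y,f(x)$ and $Aw$ are bounded.

Put $\eta_n=(1-\delta_n)(\|w_n-q\|^2-\|v_n-q\|^2)\ge0$. By convexity of $\|\cdot\|^2$, there is a constant $M$ such that
$$\|y_n-q\|^2\le\|w_n-q\|^2-\eta_n\le\|x_n-q\|^2-\eta_n+Me_n .$$
Since $x_{n+1}=y_n+\beta_n(f(x_n)-y_n)$, formula (2) gives
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+\gamma_n\Big(\frac{2}{1-\rho}\langle f(x_n)-y_n,j(y_n-q)\rangle+o(1)\Big)-\eta_n+Me_n .$$
Lemma 1 and $\sup\delta_n<1$ now yield $\|v-q\|_\mu=\|w-q\|_\mu$ and
$$\lim_{\mathcal U}\|x_n-q\|^2\le\|x-q\|_\mu^2+\frac2{1-\rho}\,[f(x)-y,\;y-q]\qquad(q\in\Omega).\tag{6}$$

*Step 2: $y\approx x\approx T_rx$.* Fix $q\in\Omega$ and put
$$a_n=w_n-q-r_n(Aw_n-Aq),\qquad b_n=v_n-q .$$
By (4), $(a_n-b_n)/r_n\in Bv_n-Bq$. Accretivity gives $\|b_n\|^2\le\langle(a_n+b_n)/2,j(b_n)\rangle$. Therefore $\|b\|_\mu\le\|(a+b)/2\|_\mu$, and in particular $\|b\|_\mu\le\|a\|_\mu$. On the other hand, (3) and Step 1 give
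$$\|a\|_\mu^2+c\|Aw-Aq\|_\mu^2\le\|w-q\|_\mu^2=\|b\|_\mu^2 .$$
Thus $Aw\approx Aq$ and $\|a\|_\mu=\|b\|_\mu$, and Lemma 2(b) gives $a\approx b$. Since $w_n-v_n=a_n-b_n+r_n(Aw_n-Aq)$ and $e_n\to0$, we get $x\approx w\approx v\approx y$.

By (4) again, $v_n=J_r^B\big(v_n+\frac r{r_n}(w_n-v_n)-rAw_n\big)$. As $J_r^B$ is nonexpansive,
$$\|T_rw_n-v_n\|\le(1-r/r_n)\|w_n-v_n\| .$$
Hence $T_rx\approx T_rw\approx v\approx x$. By Lemma 2(a), we may also replace $y$ by $x$ in (6).

*Step 3: the center is the limit.* Let $p$ be the center of $x$. We have
$$\|x-T_rp\|_\mu=\|T_rx-T_rp\|_\mu\le\|x-p\|_\mu .$$
Uniqueness of the center gives $T_rp=p$, that is, $p\in\Omega$. By Lemma 2(c), $[f(p)-p,x-p]=0$, and therefore
$$[f(x)-x,x-p]=[f(x)-f(p),x-p]-\|x-p\|_\mu^2\le-(1-\rho)\|x-p\|_\mu^2 .$$
With $q=p$, inequality (6) thus gives
$$\lim_{\mathcal U}\|x_n-p\|^2\le-\|x-p\|_\mu^2 .$$
Both sides must vanish. So $x_n\to p$ in norm along $\mathcal U$, and $x\approx p$.

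For any $q\in\Omega$, it follows that $\lim_{\mathcal U}\|x_n-q\|^2=\|p-q\|^2=\|x-q\|_\mu^2$. By Lemma 2(a), inequality (6) now reduces to
$$\langle f(p)-p,\;j(p-q)\rangle\ge0\qquad(q\in\Omega).\tag{7}$$
If $p,p'\in\Omega$ both satisfy (7), adding the two inequalities gives $\|p-p'\|^2\le\rho\|p-p'\|^2$. So (7) has exactly one solution $z\in\Omega$, and $x_n\to z$ along every free ultrafilter. Every infinite subset of $\mathbb N$ belongs to such an ultrafilter, so $x_n\to z$.

*Step 4: the retraction.* Apply the above with $f$ equal to a constant $u$ and with $\alpha_n=0$. For each $u\in E$ we obtain a unique $Qu\in\Omega$ such that
$$\langle u-Qu,\;j(Qu-q)\rangle\ge0\qquad(q\in\Omega).\tag{8}$$
By uniqueness, $Q$ is a sunny retraction onto $\Omega$. Adding (8) for $u$ and $u'$ gives $\|Qu-Qu'\|^2\le\langle u-u',j(Qu-Qu')\rangle$, so $Q$ is nonexpansive.

Any sunny nonexpansive retraction $Q'$ onto $\Omega$ satisfies $\|Q'u-q\|\le\|Q'u-q+t(u-Q'u)\|$ for $t>0$ and $q\in\Omega$. By (2), it satisfies (8), so $Q'=Q$. Finally, (7) says that $z=Q(f(z))$, and the contraction $Q\circ f$ has no other fixed point. $\square$

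**Remark 1.** The estimates in Step 2 are averaged forms of known properties of resolvents and splitting operators [2,15]. The characterization (8) goes back to Bruck [16].

**Remark 2.** In [1], the middle inequality in (iii) is strict; here constant step sizes are also allowed. Moreover, the proof in [1] places a multiple of $(\alpha_n/\beta_n)\langle x_n-x_{n-1},j(w_n-z)\rangle$ in a term whose upper limit must be nonpositive, and does not derive the required bound from (i). Lemma 1 uses (i) exactly as stated and never divides the inertial term by $\beta_n$.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $f$ is the constant mapping with value $u$, then $x_n\to Qu$ strongly.*

**Proof.** In this case $Q(f(z))=Qu$. $\square$

**Corollary 2.** *Let $E$ be a real Hilbert space, let $A$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone, with $\Omega\neq\emptyset$. Let $f$ and the parameters be as in Theorem 1 with $k=1$. Then the sequence (1) converges strongly to the unique point $z=P_\Omega f(z)$, where $P_\Omega$ is the metric projection.*

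**Proof.** Here $j=I$, the operator $B$ is $m$-accretive by Minty's theorem, and (8) characterizes $P_\Omega$. $\square$

## 4. Applications

The application to convex minimization in [1] follows in the usual way.

**Corollary 3.** *Let $H$ be a real Hilbert space. Let $F:H\to\mathbb R$ be convex and differentiable with $K$-Lipschitz gradient, $K>0$, and let $G:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that the set $S$ of minimizers of $F+G$ is nonempty. Take $A=\nabla F$ and $B=\partial G$ in (1), with $f$ and the parameters as in Theorem 1 and with $2\alpha/k$ replaced by $2/K$. Then $\{x_n\}$ converges strongly to the unique point $z=P_Sf(z)$.*

**Proof.** The mapping $\nabla F$ is $1/K$-inverse strongly monotone by the Baillon–Haddad theorem, $\partial G$ is maximal monotone, and $S=(\nabla F+\partial G)^{-1}(0)$; see [17]. Corollary 2 applies. $\square$

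The algorithm is unchanged, and numerical experiments for it can be found in [1, Section 4].

## 5. Conclusions

We have proved the theorem of Pan and Wang under its original hypotheses by means of one weighted mean and one minimization. The single inequality (6) is used twice: at the center of the iterates it gives strong convergence, and at an arbitrary zero it identifies the limit. The same argument constructs the sunny nonexpansive retraction. The implicit path, the double limit, the subsequence lemmas and the reduction from viscosity to Halpern iteration are all dispensed with. The argument is qualitative and gives no rate of convergence.
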